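# Average Treatment Effects on the Treated with an Unknown Eligibility Region: Double Robustness, Local Efficiency, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average treatment effect on the treated (ATT) is identified even if part of the population can never be treated. The usual propensity score models exclude this possibility, so doubly robust estimators then rest on the outcome model alone. We study propensity scores that vanish outside an unknown convex region in $d$ continuous covariates, with working models imposed only inside the region. We show that a doubly robust, root-$n$, uniformly asymptotically normal estimator exists if and only if $d\le3$. In that range we construct one that is locally efficient and is first-order equivalent to an estimator that knows the region. It needs no smoothness of the outcome regression or the covariate density. Trimming to the convex hull of the treated achieves this only for $d\le2$. With a Lipschitz covariate density, the minimax rate is exactly $n^{-1/2}+n^{-3/(d+2)}$. With a density only bounded above and below, it is $n^{-1/2}+n^{-2/(d+1)}\exp\{-\Theta(\sqrt{\log n})\}$. We also determine the smoothness of the outcome regression at which root-$n$ estimation returns.

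**Key words and phrases.** Average treatment effect on the treated; Common support; Convex hull; Double robustness; Local efficiency; Minimax rate; Structural zeros.

## 1 Introduction

Program evaluations often compare participants with a general population sample, many of whose members could never have entered the program. This is a main reason for targeting the ATT. Under unconfoundedness, identification requires the propensity score to be less than one, but allows it to be zero.

Efficiency bounds for the ATT are due to Hahn (1998). Building on Robins et al. (1994) and Tan (2010), Shu & Tan (2018) developed augmented inverse probability weighted (AIPW) and calibrated estimators; see also Graham et al. (2016). These estimators are doubly robust, that is, valid if either a propensity score (PS) model or an outcome regression (OR) model is correct. They are also locally efficient, attaining the nonparametric bound if both are correct.

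This theory does not cover all the laws that identify the ATT. Assumption (A2) of Shu & Tan expressly allows zero propensity scores, but their Condition (C5) requires the limit of the fitted scores to be positive. If some subjects are ineligible, such a PS model cannot be correct. Ineligible subjects can be removed when the eligibility rule is known. Otherwise they look like eligible subjects who happened to go untreated.

Heckman et al. (1998) found differences in support to be a major source of evaluation bias. A common response is to discard controls outside an estimate of the treated support, such as the convex hull of the treated covariates (King & Zeng 2006). The hull can miss a volume of order $n^{-2/(d+1)}$, and no estimator of a convex support has a better worst-case order (Brunel 2016). For $d\ge3$, this error is not negligible on the root-$n$ scale.

This article determines when double robustness and local efficiency survive an unknown convex eligibility region, and what can be achieved when they do not. Convexity covers any conjunction of linear criteria, with unknown number, coefficients and thresholds. There are three main findings.

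First, the ATT can be estimated more accurately than the region. We construct a noisy estimate of the eligibility indicator whose expectation is more accurate than any set estimate. For $d\le3$, it can replace the true indicator at no first-order cost.

Second, $d=3$ is the exact limit. For $d\ge4$, no root-$n$ estimator is uniformly asymptotically normal about the ATT, even if the covariate density and the propensity score of eligible subjects are known. We obtain matching upper and lower rates for every $d\ge2$.

Third, the obstruction does not depend on irregular outcome regressions. Without smoothness of the covariate density, root-$n$ estimation requires the outcome regression to have at least $d/2-2d/(d+1)$ derivatives, and any larger number suffices.

## 2 Setup

We observe $n$ independent copies of $O=(Y,T,X)$, where $T$ is a binary treatment and $Y=TY^1+(1-T)Y^0$. Write $\pi(X)=P(T=1\mid X)$, $m_0(X)=E(Y\mid T=0,X)$ and $q=E(T)$. If $T\perp Y^0\mid X$ and $\pi<1$, the ATT equals
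$$\tau=E[T\{Y-m_0(X)\}]/q .$$

Eligibility depends on a subvector $V\in[0,1]^d$ of $X$. The other covariates may be of any type and number. We take $d\ge2$, since for $d=1$ the hull misses only $O_p(1/n)$. Lebesgue measure is denoted by $|\cdot|$, and $1_S$ abbreviates $1\{V\in S\}$. For a known constant $B\ge4$, assume the following.

**(A1)** $V$ has a density $p$ with $1/B\le p\le B$. Also $|Y|\le B$ and $\operatorname{var}(Y\mid T=1,X)\ge1/B$.

**(A2)** There is a closed convex set $S\subset[0,1]^d$ with $|S|\ge1/B$ such that $\pi(X)=0$ if $V\notin S$, and $1/B\le\pi(X)\le1-1/B$ if $V\in S$.

The PS and OR working models concern eligible subjects only:
$$\pi(X)=\operatorname{expit}\{\gamma^\top f(X)\}\quad\text{if }V\in S,\tag{1}$$
$$m_0(X)=\alpha^\top g(X)\quad\text{if }V\in S.\tag{2}$$

**(A3)** The known vectors $f$ and $g$ have norm at most $B$. The eigenvalues of $E(1_Sff^\top)$ and $E(1_Sgg^\top)$ are at least $1/B$.

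Let $\mathcal P_{\rm PS}$ and $\mathcal P_{\rm OR}$ be the laws satisfying (A1)–(A3) together with (1) and (2), respectively. A statement holds *uniformly* over a class if it holds along every sequence of laws in the class. Constants $c,C>0$ do not depend on $n$ or on the law. Throughout,
$$L_n=n^{-2/(d+1)}.$$

Let $\gamma^*$ be the population logistic regression coefficient among eligible subjects. Let $\alpha^*$ be the population least squares coefficient among eligible controls. Put $\pi^*=\operatorname{expit}(\gamma^{*\top}f)$, $r^*=\pi^*/(1-\pi^*)$ and $m^*=\alpha^{*\top}g$. If either model is correct, then
$$q\tau=E\big[\{T-(1-T)1_Sr^*\}(Y-m^*)\big].\tag{3}$$

Under (1), replacing $S$ in (3) by the hull $K$ of an independent sample of treated subjects introduces the bias $E\{1_{S\setminus K}\,\pi(m_0-m^*)\}$. This has order $L_n$ if $S$ is a ball and $m_0-m^*\ge c$ near its boundary. Trimming therefore distorts root-$n$ inference already at $d=3$.

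## 3 Minimax theory

The lower bounds hold in the simplest specification, $X=V$ and $f=g=1$. Let $\mathcal P_0\subset\mathcal P_{\rm PS}$ consist of the laws with $\pi=1/2$ on $S$. Let $\mathcal P_{00}\subset\mathcal P_0$ consist of those with $p\equiv1$.

**Proposition 1.** *The following results hold for every sequence of estimators $\hat\tau$.*

*(i)* $\displaystyle\liminf_n\sup_{P\in\mathcal P_{00}}P\{|\hat\tau-\tau|\ge c(n^{-1/2}+n^{-3/(d+2)})\}\ge1/4.$

*(ii) If $d\ge4$, there are no bounded positive numbers $\sigma_n(P)$ such that $\sqrt n(\hat\tau-\tau)/\sigma_n(P)$ converges to $N(0,1)$ uniformly over $\mathcal P_{00}$.*

*(iii)* $\displaystyle\liminf_n\sup_{P\in\mathcal P_0}P\{|\hat\tau-\tau|\ge L_n\exp(-C\sqrt{\log n})\}\ge1/2.$

*(iv) There is a fixed $P\in\mathcal P_0$ under which $n^a(\hat\tau-\tau)$ is not $O_p(1)$ for any $a>2/(d+1)$.*

Part (ii) rules out the usual basis for Wald inference at $d=4$, however large a variance is tolerated. Part (iv) shows that, without smoothness of $p$, root-$n$ estimation fails for $d\ge4$ even in the pointwise sense used in the classical theory.

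## 4 Improved estimation

Split the sample into five equal folds, discarding at most four observations. Write $\tilde E_j$ for the average over fold $j$ and $\tilde E$ for the overall average.

Let $K\subset S$ be the convex hull of the values of $V$ among the treated in fold 1. From the subjects of fold 2 with $V\in K$, compute the logistic maximum likelihood estimate $\hat\gamma$ and, among controls, the least squares estimate $\hat\alpha$. Define $\hat\pi,\hat r,\hat m$ as $\pi^*,r^*,m^*$ with these coefficients. If $K$ has no interior or a fit does not exist, set the final estimator to zero; this has vanishing probability.

### 4.1 Estimating eligibility

For $x\notin K$ and $0<\epsilon\le1/2$, define
$$D(x)=\operatorname{conv}(K\cup\{x\})\setminus K,\qquad w(x)=|D(x)|,\qquad R_\epsilon(x)=x+\epsilon\{D(x)-x\}.$$
Put $w=0$ on $K$. Thus $D(x)$ is the region that $x$ would add to the hull, and the window $R_\epsilon(x)$ is that region shrunk toward $x$.

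If $x$ is eligible, its whole window is eligible by convexity. If it is ineligible, its window seldom meets $S$, as Lemma 1 in the Appendix makes precise. We therefore compare the number of treated subjects in the window with the number expected under eligibility.

For a set $\mathcal C\subset[0,1]^d\setminus K$ and factors $\epsilon(x)$ specified below, put
$$R(x)=R_{\epsilon(x)}(x),\qquad k(x,z)=\frac{1\{z\in R(x)\}}{|R(x)|},\qquad Z(x)=\tilde E_4\left\{\frac{T\,k(x,V)}{\hat\pi(X)}\right\}.$$
The estimated eligibility indicator is
$$\hat e(x)=1\{x\in K\}+1\{x\in\mathcal C\}\,Z(x)W(x),\tag{4}$$
where $W$ estimates a reciprocal density from fold 3. There are two versions.

**Version A (no smoothness).** Let $J=\lceil\sqrt{\log n}/(d+2)\rceil$, $\epsilon(x)=\epsilon=\exp(-J)$ and $\mathcal C=\{x:nw(x)>\epsilon\}$. Divide fold 3 into $J$ nearly equal blocks. Let $\hat p_l(x)$ be the average of $k(x,V)$ over block $l$, and set
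$$W(x)=\frac1B\sum_{j=0}^J\prod_{l=1}^j\left\{1-\frac{\hat p_l(x)}B\right\}.$$

**Version B (Lipschitz density).** Let $\epsilon=(nL_n)^{-1/(d+2)}$, and let $J$ be the least integer with $4^{-J}\le\epsilon$. For $x\notin K$, let $j(x)$ be the least integer $j\ge0$ with $nw(x)>2^{-(d+1)j}$. Set
$$\mathcal C=\{x:j(x)\le J\},\qquad\epsilon(x)=\min\{2^{j(x)}\epsilon,\,1/2\},\qquad W(x)=1/\hat p(x).$$
Here $\hat p$ is the histogram of fold 3 with $\lceil n^{1/(d+2)}\rceil$ bins per axis, truncated to $[1/B,B]$.

All statements about Version B are restricted to laws for which $p$ is $B$-Lipschitz. For a small $c=c(d,B)>0$, write
$$\rho_n=L_n\exp(-c\sqrt{\log n})\ \text{ in Version A},\qquad \rho_n=n^{-3/(d+2)}\ \text{ in Version B}.$$

**Proposition 2.** *Let $\hat h$ be a function determined by folds 1 and 2, with $\sup|\hat h|=O_p(1)$. Let $G(x)=E\{\hat h(O)\mid V=x\}$, with $\hat h$ held fixed. Along any sequence of laws satisfying (A1)–(A3), if either (1) holds or $\sup_{x\in S}|G(x)|=O_p(n^{-1/2})$, then*
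$$\tilde E_5\big[\hat h(O)\{\hat e(V)-1_S\}\big]=O_p(\rho_n)+o_p(n^{-1/2}).$$

No regularity of $G$ is required. For $d\le3$, both versions have $\rho_n=o(n^{-1/2})$. Under (1), any such average over the eligible subjects can then be computed to first order without knowing who they are.

### 4.2 AIPW estimation

Compute
$$\tilde E_5\big[\{T-(1-T)\hat e(V)\hat r(X)\}\{Y-\hat m(X)\}\big].\tag{5}$$
Let $\hat\tau_{\rm elig}$ be the average of (5) over the five cyclic rotations of the folds, divided by $\tilde E(T)$. Define $\varphi$ by
$$q\varphi=\{T-(1-T)1_Sr^*\}(Y-m^*)-T\tau-a_\gamma^\top\varphi_\gamma-a_\alpha^\top\varphi_\alpha,$$
where
$$\begin{aligned}
a_\gamma&=E\{(1-T)1_Sr^*(Y-m^*)f\},&\varphi_\gamma&=[E\{1_S\pi^*(1-\pi^*)ff^\top\}]^{-1}1_S(T-\pi^*)f,\\
a_\alpha&=E[\{T-(1-T)1_Sr^*\}g],&\varphi_\alpha&=[E\{1_S(1-T)gg^\top\}]^{-1}1_S(1-T)(Y-m^*)g.
\end{aligned}$$
This is the influence function of the ordinary AIPW estimator when $S$ is known.

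**Proposition 3.** *The following results hold uniformly over $\mathcal P_{\rm PS}\cup\mathcal P_{\rm OR}$.*

*(i) In every dimension, $\hat\tau_{\rm elig}-\tau=\tilde E(\varphi)+O_p(\rho_n)+o_p(n^{-1/2})$.*

*(ii) If $d\le3$, then $\sqrt n(\hat\tau_{\rm elig}-\tau)/\operatorname{var}^{1/2}(\varphi)\to N(0,1)$. The plug-in estimator of $\operatorname{var}(\varphi)$, with $K$ in place of $S$, is consistent.*

*(iii) If $d\le3$ and both models are correct, then $\hat\tau_{\rm elig}$ attains the nonparametric efficiency bound for known $S$.*

Combining Propositions 1 and 3 gives the main result. Its positive assertions hold for every specification in Section 2. Its negative assertions hold already for the specification in Section 3.

**Corollary 1.**

*(i) A root-$n$ estimator that is uniformly asymptotically normal about $\tau$ over $\mathcal P_{\rm PS}\cup\mathcal P_{\rm OR}$ exists if and only if $d\le3$. It can then be chosen locally efficient.*

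*(ii) With a Lipschitz density, the minimax rate in probability is $n^{-1/2}+n^{-3/(d+2)}$. Root-$n$ estimation is possible if and only if $d\le4$.*

*(iii) Without smoothness of the density, the minimax rate is $n^{-1/2}+n^{-2/(d+1)}\exp\{-\Theta(\sqrt{\log n})\}$. Root-$n$ estimation is possible if and only if $d\le3$.*

**Double robustness.** Neither working model has to describe ineligible subjects. In particular, $m_0$ may jump at the boundary of $S$. For $d\le3$, the same Wald interval is valid under either model.

**Local efficiency.** Knowing the values of the propensity score generally lowers the efficiency bound for the ATT (Hahn 1998). For $d\le3$, knowing its zero set is unnecessary for attaining the nonparametric bound.

## 5 Extensions and comparisons

Smoothness of $m_0$ can compensate for a large $d$. Take $X=V$, and let $\mathcal P_{\rm PS}(s)$ be the laws in $\mathcal P_{\rm PS}$ for which the Hölder norm of $m_0$ of order $s>0$ is at most $B$.

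**Proposition 4.**

*(i) There is an estimator with error $O_p\{n^{-1/2}+L_n(\log n/n)^{s/d}\}$ uniformly over $\mathcal P_{\rm PS}(s)$.*

*(ii) For every sequence of estimators,*
$$\liminf_n\sup_{P\in\mathcal P_0\cap\mathcal P_{\rm PS}(s)}P\{|\hat\tau-\tau|\ge L_nn^{-s/d}\exp(-C\sqrt{\log n})\}\ge1/2.$$

Root-$n$ estimation is therefore possible above, and impossible below, the threshold
$$s=\frac d2-\frac{2d}{d+1}.$$
Piecewise polynomial regression needs no PS model when $s>d/2$. Hence a correct PS model on an unknown convex region saves fewer than two derivatives. On a known region, it removes the need for smoothness altogether.

We next compare these results with related work.

(i) Crump et al. (2009) and Yang & Ding (2018) trim on the propensity score and change the target population. Cai et al. (2025) study identification and estimation without overlap under restrictions on the outcome distributions. Here the target is unchanged, and every treated subject has comparable controls.

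(ii) Baldin & Reiß (2016) estimate the volume of a convex support faster than the support itself, with no loss of the root-$n$ rate in any dimension. For the ATT, the integrand $m_0$ is unknown and is observed only at controls of uncertain eligibility. Proposition 1 shows that this creates a dimension threshold.

(iii) Robins et al. (2008, 2009) obtain minimax rates for Hölder nuisance functions, classes that exclude the jump in (A2). Our correction is a higher-order statistic in their spirit, with sample splitting as in Newey & Robins (2018). The new elements are the window $R_\epsilon(x)$ with its leakage inequality, and the matching lower bound, which hides the outcome signal along a randomly tilted boundary.

(iv) The sublevel sets of $w$ are the illumination bodies of Werner (1994), and the covering in Lemma 2 follows Dudley (1974). Lemma 4 uses the classical Fourier slice identity. Polynomial approximation and its dual, moment matching, come from functional estimation (Lepski et al. 1999; Wu & Yang 2016); Zeng et al. (2024) use moment matching for treatment effects. We claim no novelty for these devices or for the type of subpolynomial factor they produce.

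## 6 Conclusion

Doubly robust, locally efficient inference for the ATT extends to an unknown convex eligibility region in at most three continuous covariates. Beyond that, the attainable rate depends on the smoothness of the covariate density and of the outcome regression.

The results are asymptotic, and we have not studied finite-sample performance. The gain of Version A over trimming grows slowly, and its weights can be negative. The lower bounds use curved boundaries; for a fixed polytope, the hull misses only $O_p\{(\log n)^{d-1}/n\}$ (Bárány & Larman 1988), and trimming suffices. The constant in the subpolynomial factor and the borderline value of $s$ are not settled here.

## References

Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications*, 126:3716–3732.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291.

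Brunel, V.-E. (2016). Adaptive estimation of convex and polytopal density support. *Probability Theory and Related Fields*, 164:1–16.

Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A., and Zampetakis, M. (2025). What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194.

Crump, R. K., Hotz, V. J., Imbens, G. W., and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika*, 96:187–199.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236.

Graham, B. S., Pinto, C., and Egel, D. (2016). Efficient estimation of data combination models by the method of auxiliary-to-study tilting (AST). *Journal of Business and Economic Statistics*, 34:288–301.

Groemer, H. (1974). On the mean value of the volume of a random polytope in a convex set. *Archiv der Mathematik*, 25:86–90.

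Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66:315–331.

Heckman, J., Ichimura, H., Smith, J., and Todd, P. (1998). Characterizing selection bias using experimental data. *Econometrica*, 66:1017–1098.

King, G. and Zeng, L. (2006). The dangers of extreme counterfactuals. *Political Analysis*, 14:131–159.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J. M., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866.

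Robins, J. M., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Shu, H. and Tan, Z. (2018). Improved estimation of average treatment effects on the treated: Local efficiency, double robustness, and beyond. arXiv:1808.01408.

Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika*, 97:661–682.

Werner, E. (1994). Illumination bodies and affine surface area. *Studia Mathematica*, 110:257–269.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720.

Yang, S. and Ding, P. (2018). Asymptotic inference of causal effects with observational studies trimmed by the estimated propensity scores. *Biometrika*, 105:487–493.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

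## Appendix: Technical details

### A.1 Preparation

Let $K\subset[0,1]^d$ be a convex polytope with nonempty interior and outward unit normal $\nu(y)$. Dividing $D(x)$ into pyramids over the facets visible from $x$ gives
$$w(x)=\frac1d\int_{\partial K}\langle x-y,\nu(y)\rangle_+\,dy.\tag{6}$$
In particular, $w$ is convex, and it is positive outside $K$.

**Lemma 1 (leakage).** *Let $0<\epsilon\le1/2$ and $k_\epsilon(x,z)=1\{z\in R_\epsilon(x)\}/|R_\epsilon(x)|$.*

*(i) For every $z$, $\int_{K^c}k_\epsilon(x,z)\,dx\le(1-\epsilon)^{-d}$.*

*(ii) For every bounded convex $A\supset K$,*
$$\int_{A^c}\frac{|R_\epsilon(x)\cap A|}{|R_\epsilon(x)|}\,dx\le\{(1-\epsilon)^{-d}-1\}\,|A\setminus K|.$$

**Proof.** For a unit vector $u$ whose ray from $x$ meets $K$, let $\varrho(x,u)$ be the distance to the first hit. Then $D(x)$ consists of the points $x+tu$ with $0\le t<\varrho(x,u)$.

Suppose $z=x+tu\in R_\epsilon(x)$, so that $t<\epsilon\varrho(x,u)$. Then $z\notin K$ and $\varrho(z,u)=\varrho(x,u)-t$. Hence $t<\epsilon\varrho(z,u)/(1-\epsilon)$, and
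$$x\in z-\frac{\epsilon}{1-\epsilon}\{D(z)-z\}.$$
This set has volume $\{\epsilon/(1-\epsilon)\}^dw(z)$. Also $D(z)\subset D(x)$, so $|R_\epsilon(x)|\ge\epsilon^dw(z)$. This proves (i).

By (i), the integral of $k_\epsilon(x,z)$ over $x\notin K$ and $z\in A\setminus K$ is at most $(1-\epsilon)^{-d}|A\setminus K|$. The points $x\in A\setminus K$ contribute exactly $|A\setminus K|$, because their windows lie in $A\setminus K$. Subtraction gives (ii). □

**Lemma 2.** *If $|K|\ge1/(2B)$, then $|\{x\in[0,1]^d:0<w(x)\le t\}|\le Ct^{2/(d+1)}$ for all $t>0$.*

**Proof.** We may take $t$ small. The volume of $K$ is at most its inradius times its surface area, and the surface area is at most $2d$. So $K$ contains a ball of radius $c$.

If $x$ is at distance $\delta$ from $K$, shrinking this ball toward $x$ by the factor $\delta/(2\sqrt d)$ places it in $D(x)$. Thus $w(x)\ge c\delta^d$, and only distances up to $\delta_1=Ct^{1/d}\le1$ matter.

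Put $\delta_0=t^{2/(d+1)}$. By Steiner's formula, the points outside $K$ within distance $\delta_0$ have volume $O(\delta_0)$. The prisms over the facets account for the linear term of that formula. So the points outside $K$ within distance $\delta_1$ that lie in no prism have volume $O(\delta_1^2)=O(\delta_0)$.

It remains to consider $x=y+\delta'\nu(y)$, with $y$ interior to a facet, $\delta\le\delta'<2\delta$ and $\delta=2^i\delta_0\le1$ for some $i\ge0$. The points $y+\nu(y)$ lie on the boundary of the unit parallel body of $K$. That boundary is the image of a fixed large sphere under the nearest-point map, which is a contraction. It can therefore be partitioned into $C\delta^{-(d-1)/2}$ sets of diameter at most $\sqrt\delta/2$. This partitions the facet points into pieces.

For $y,y'$ in one piece, put $a=y-y'$ and $b=\nu(y)-\nu(y')$. Convexity gives $\langle a,\nu(y)\rangle\ge0$ and $\langle a,b\rangle\ge0$. Since $\|a+b\|^2\le\delta/4$, we have $\langle a,b\rangle\le\delta/8$ and $\|b\|^2\le1/4$. Therefore
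$$\langle x-y',\nu(y')\rangle\ge-\langle a,b\rangle+\delta'(1-\|b\|^2/2)\ge\delta/2.$$
By (6), $w(x)\le t$ forces the piece containing $y$ to have area at most $2dt/\delta$. Such points $x$ have total volume at most $Ct\delta^{-(d-1)/2}$. Summing over $i$ gives $Ct\delta_0^{-(d-1)/2}=C\delta_0$. □

**Lemma 3.** *Uniformly under (A1)–(A3), $E|S\setminus K|\le CL_n$, the vectors $\gamma^*,\alpha^*$ are bounded, and $\hat\gamma,\hat\alpha$ are consistent for them. Moreover,*
$$\hat\gamma-\gamma^*=\tilde E_2(\varphi_\gamma)+o_p(n^{-1/2})\ \text{ under (1)},\qquad \hat\alpha-\alpha^*=\tilde E_2(\varphi_\alpha)+o_p(n^{-1/2})\ \text{ under (2)}.$$

**Proof.** The expected fraction of a convex body missed by the hull of $m$ independent uniform points is largest for ellipsoids (Groemer 1974). For a ball it has order $m^{-2/(d+1)}$ (Bárány & Larman 1988). The subdensity of $(V,T=1)$ is at least $B^{-2}$ on $S$. By thinning, the treated in fold 1 include a $\operatorname{Bin}(n/5,|S|/B^2)$ number of independent uniform points in $S$. This gives the first bound.

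The population logistic log likelihood on $S$ is at most $-E(1_S|\gamma^\top f|)/B\le-\|\gamma\|/B^3$, and is at least $-\log2$ at zero. So $\gamma^*$ is bounded. The normal equations bound $\alpha^*$.

Both sample loss functions are convex. With probability tending to one, their Hessians are uniformly positive definite on any fixed bounded set. Their gradients at the starred values are $O_p(n^{-1/2}+|S\setminus K|)$, which proves consistency.

For a correct model, the gradient has conditional mean zero given $K$, because $K\subset S$. Replacing $1_K$ by $1_S$ changes it by a centered average with conditional variance $O(|S\setminus K|/n)$. A Taylor expansion completes the proof. □

### A.2 Proof of Proposition 2

Condition on folds 1 and 2. On an event of arbitrarily high probability, $|S\setminus K|/L_n$, $\|\hat\gamma\|$ and $\sup|\hat h|$ are bounded by a constant. Lemma 2 then applies for large $n$.

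In Version B, condition also on fold 3. Bernstein's inequality gives $\sup|\hat p-p|=O_p(n^{-1/(d+2)}\sqrt{\log n})=o_p(\epsilon)$, so we may assume $\sup|\hat p-p|\le\epsilon$. Expectations below are conditional on these folds.

*Geometric bounds.* In Version B, let $\mathcal C_j=\{x:j(x)=j\}$ for $0\le j\le J$, and note that $2^j\epsilon\le2\sqrt\epsilon\to0$. In Version A, there is one layer, $\mathcal C_0=\mathcal C$. Define
$$A_0=S,\qquad A_j=S\cap\{nw\le2^{-(d+1)(j-1)}\}\ (j\ge1),\qquad\kappa(x)=\frac{|R(x)\cap S|}{|R(x)|}.$$
Each $A_j$ is convex and contains $K$. Also $|A_j\setminus K|\le C4^{-j}L_n$, by Lemma 2 when $j\ge1$. For $x\in\mathcal C_j$, convexity of $w$ gives $R(x)\cap S=R(x)\cap A_j$. Lemma 1 now yields
$$\int_{\mathcal C\setminus S}\kappa\le C\sum_j2^j\epsilon\,4^{-j}L_n\le C\epsilon L_n,\qquad\int_{\mathcal C_j}\kappa\le C4^{-j}L_n,\tag{7}$$
$$\sup_z\int_{\mathcal C}k(x,z)\,dx\le C\log n.\tag{8}$$

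By Lemma 2, the omitted set $[0,1]^d\setminus(K\cup\mathcal C)$ has volume $O(\epsilon^{2/(d+1)}L_n)$ in Version A and $O(\epsilon L_n)$ in Version B. In either version, this volume and $\epsilon L_n$ are $O(\rho_n)$. Finally, since $\hat\pi$ is bounded below,
$$0\le EZ(x)\le C\kappa(x),\qquad EZ(x)^2\le C\kappa(x)\left\{1+\frac1{n|R(x)|}\right\}.\tag{9}$$

*Bias.* The mean of the statistic is $\int Gp\,(E\hat e-1_S)$. On $\mathcal C$, independence gives $E\hat e=EZ\,EW$. Let $\bar p(x)$ be the average of $p$ over $R(x)$. In Version A,
$$\bar p\,EW=1-(1-\bar p/B)^{J+1}=1+O\{(1-B^{-2})^J\}.$$
In Version B, $\bar pW=1+O(2^j\epsilon)$ on $\mathcal C_j$, because $R(x)$ has diameter at most $2^j\epsilon\sqrt d$. In both versions, $0\le EW\le B$.

The integral over $S^c$ is $O(\epsilon L_n)$ by (7) and (9). The integral over $K$ is zero. If $G=O_p(n^{-1/2})$ on $S$, the integral over $S\setminus K$ is $O_p(n^{-1/2}L_n)$.

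Suppose instead that (1) holds. For $x\in\mathcal C\cap S$, we have $R(x)\subset S$, and hence $EZ=\bar p\{1+O(\|\hat\gamma-\gamma^*\|)\}$. Sum over layers, using $|\mathcal C_j\cap S|\le C4^{-j}L_n$, and include the omitted set. This gives
$$\int_S|E\hat e-1|\le C\rho_n+CL_n\|\hat\gamma-\gamma^*\|.$$
By Lemma 3, the bias has the asserted order.

*Variance.* The variance is at most
$$\frac Cn\left(L_n+\int_{\mathcal C}EZ^2\,EW^2\right)+\operatorname{var}(U),\qquad U=\int_{\mathcal C}GpZW.\tag{10}$$
Given fold 3, $U$ is the average over fold 4 of $(T/\hat\pi)\int_{\mathcal C} GpWk(x,V)\,dx$. By Cauchy–Schwarz and (8), its conditional variance is at most
$$\frac{C\log n}n\int_{\mathcal C}W^2\kappa.\tag{11}$$

In Version B, (11) is $o(1/n)$. Also $n|R(x)|\ge2^{-j}\epsilon^d$ on $\mathcal C_j$. By (7) and (9), the first term in (10) is at most
$$\frac Cn\sum_j4^{-j}L_n\,2^j\epsilon^{-d}\le\frac{CL_n}{n\epsilon^d}=C(\epsilon L_n)^2=C\rho_n^2.$$

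In Version A, $n|R(x)|\ge\epsilon^{d+1}$. For large $n$, each factor $F_l=1-\hat p_l/B$ therefore satisfies
$$EF_l^2\le1+CJ\epsilon^{-(d+1)}\le\Lambda:=\exp\{(d+2)J\}.$$
Similarly, $EZ^2\le C\Lambda\kappa$. The function $W$ is affine in $F_l$, with a slope $W_l$ that does not depend on block $l$. Both $EW^2$ and $EW_l^2$ are at most $(J+1)^2\Lambda^J$.

As in (11), the variance of $U$ given everything except block $l$ is at most $CJn^{-1}\log n\int_{\mathcal C}Z^2W_l^2$. By the Efron–Stein inequality, $\operatorname{var}(U)$ is at most the sum of the expectations of these bounds and of (11). Thus (10) is at most
$$CJ^4(\log n)\Lambda^{J+1}L_n/n=n^{1/(d+2)+o(1)}L_n/n=o(1/n).$$
Chebyshev's inequality completes the proof. □

### A.3 Proof of Proposition 3

Apply Proposition 2 with $\hat h=(1-T)\hat r(Y-\hat m)$. Under (2), its condition holds because $|G|\le O_p(1)\|\hat\alpha-\alpha^*\|$ on $S$. Hence we may replace $\hat e$ by $1_S$ in (5), with error $O_p(\rho_n)+o_p(n^{-1/2})$.

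Let $H_{\gamma,\alpha}=\{T-(1-T)1_S\exp(\gamma^\top f)\}(Y-\alpha^\top g)$ and $\Psi(\gamma,\alpha)=EH_{\gamma,\alpha}$. Consistency and independence of the folds give
$$\tilde E_5H_{\hat\gamma,\hat\alpha}=\Psi(\hat\gamma,\hat\alpha)+(\tilde E_5-E)H_{\gamma^*,\alpha^*}+o_p(n^{-1/2}).$$

Under (1), $a_\alpha=0$ and $\Psi(\gamma^*,\alpha)=q\tau$ for every $\alpha$. Therefore
$$\Psi(\hat\gamma,\hat\alpha)=q\tau-\{a_\gamma+o_p(1)\}^\top(\hat\gamma-\gamma^*).$$
Under (2), $a_\gamma=0$ and $\Psi(\gamma,\alpha^*)=q\tau$ for every $\gamma$. Therefore
$$\Psi(\hat\gamma,\hat\alpha)=q\tau-\{a_\alpha+o_p(1)\}^\top(\hat\alpha-\alpha^*).$$
Insert Lemma 3, average over the rotations, and divide by $\tilde E(T)$. This proves (i).

The function $\varphi$ is centered and uniformly bounded. Its variance is at least $q^{-2}E\{T\operatorname{var}(Y\mid T=1,X)\}\ge1/B$. The Lindeberg theorem gives normality. The plug-in variance is consistent because all variables are bounded, the coefficients are consistent, and $|S\setminus K|=o_p(1)$.

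If both models hold, then $a_\gamma=0$ and $a_\alpha=0$, so
$$q\varphi=\left\{T-\frac{(1-T)\pi}{1-\pi}\right\}(Y-m_0)-T\tau.$$
This is the nonparametric efficient influence function (Hahn 1998; Shu & Tan 2018, Propositions 1 and 3). □

### A.4 Proofs of Proposition 1(i) and (ii)

We use the standard two-prior argument. Suppose that $\tau\ge r$ under one prior and $\tau\le-r$ under another, each with probability tending to one. If the two mixture laws of the data have total variation distance at most $v$, then considering the sign of $\hat\tau$ gives
$$\sup_PP(|\hat\tau-\tau|\ge r)\ge(1-v)/2-o(1).\tag{12}$$
The $n^{-1/2}$ bound follows by taking $m_0=0$ and giving a treated outcome in $\{-1,1\}$ mean $\pm cn^{-1/2}$.

In all remaining constructions, $Y\in\{-1,1\}$, treated outcomes are fair signs, and $\pi=1_S/2$. Thus $q\tau=-\frac12\int_Spm_0$.

*A family of convex sets.* Write $x=(u,y)$ with $u\in[0,1]^{d-1}$, and put $\Gamma(u)=1/2+\|u\|^2/(8d)$. Divide the range of $u$ into $M=N^{d-1}$ cubes of side $1/N$, giving $M$ columns. In each column, rescale $u$ to $z\in[-1,1]^{d-1}$ and put
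$$t=\frac{y-\Gamma(u)}{c_1N^{-2}}.$$
Let $0\le\chi\le1$ be smooth, supported inside $(-1,1)^{d-1}$, and equal to one on $\mathcal Z=[-1/2,1/2]^{d-1}$. Given $\theta=(\theta_0,\theta_1)\in[-d,d]\times[-1,1]^{d-1}$ for each column, define $S$ there by
$$t\ge\chi(z)(\theta_0+\theta_1^\top z).\tag{13}$$
The Hessian of $\Gamma$ is $I/(4d)$, and the perturbation has Hessian $O(c_1)$. Fix $c_1\le1/(2d+2)$ small enough that $S$ is always convex. For large $N$, $S$ contains $\{y\ge3/4\}$.

*The priors.* Take $p\equiv1$ and $N=\lceil n^{1/(d+1)}\rceil$. In each column, the box $\{|t|\le d+1\}$ has volume at most $1/n$.

Let $\psi$ be the residual of $1_{[0,1]}$ after projection onto polynomials of degree at most $d$ in $L^2[-1,1]$. Scale it so that $|\psi|\le1$, and extend it by zero. Then $\int_0^1\psi>0$, and its Fourier transform satisfies $|\hat\psi(\omega)|\le C\min(1,|\omega|^{d+1})$. For $0<\epsilon\le1$, put
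$$f_\theta(z,t)=1\{z\in\mathcal Z\}\,\psi\{(t-\theta_0-\theta_1^\top z)/\epsilon\}.$$

Choose a random variable $\xi\in[-1,1]$ with $E\xi>0$ and $E\xi^j=0$ for odd $j$ with $3\le j\le d+1$. To obtain one, add to the uniform density a small odd polynomial that is orthogonal to these powers and has positive inner product with the first power.

The two priors, indexed by $\pm$, act independently in the columns:

- With probability $1/2$, take $\theta=\theta^-=(-d,0)$ and $m_0=0$.
- Otherwise, draw $\theta$ uniformly from $[-1,1]^d$, draw $\xi$ independently, and take $m_0=\pm\xi f_\theta/(2-1_S)$.

In the second case, the column contributes $\pm c\xi\epsilon N^{-(d+1)}$ to $\int_Sm_0$. By the law of large numbers, with probability tending to one,
$$\mp\tau\ge c\epsilon N^{-2}.\tag{14}$$

**Lemma 4.** *For every convex $Q\subset[-1,1]^d$,*
$$\iint\left|\int_Qf_\theta(z,t)\,d\theta\right|^2dt\,dz\le C\epsilon^{d+2}.$$

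**Proof.** For $z\in\mathcal Z$, the Fourier transform in $t$ of the inner integral is $\epsilon\hat\psi(\epsilon\omega)\hat1_Q(\omega,\omega z)$. By Plancherel's theorem and the substitution $\zeta=\omega z$, the left side is at most
$$C\epsilon^2\int|\hat\psi(\epsilon\omega)|^2|\omega|^{-(d-1)}\int|\hat1_Q(\omega,\zeta)|^2\,d\zeta\,d\omega.$$
For fixed $\theta_1$, the section of $Q$ is an interval, whose Fourier transform is at most $2/|\omega|$ in modulus. Plancherel's theorem in $\theta_1$ bounds the integral over $\zeta$ by $C\omega^{-2}$. The result is at most $C\epsilon^{d+2}\int|\hat\psi(\omega)|^2|\omega|^{-d-1}d\omega$, and this integral is finite. □

*Distance between the mixtures.* The box probabilities, and the law outside the boxes, do not depend on the parameters. Given the allocation of observations to boxes, the boxes are independent under each mixture.

Within a box, use the reference law with a uniform position and fair $T$ and $Y$. One observation has density $a_\theta\pm\xi b_\theta$, where
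$$a_\theta=T1_S+(1-T)(2-1_S),\qquad b_\theta=(1-T)Yf_\theta.$$
The mixture densities of $j\ge1$ observations are
$$F_\pm=\tfrac12a_{\theta^-}^{\otimes j}+\tfrac12E(a_\theta\pm\xi b_\theta)^{\otimes j}.$$
The choice $\theta^-$ gives the largest set $S$. Hence both densities are at least $1/2$ wherever either is positive, and their squared Hellinger distance is at most $\|F_+-F_-\|_2^2$. Expanding gives
$$F_+-F_-=\sum_{I\subset\{1,\dots,j\},\ |I|\text{ odd}}E(\xi^{|I|})\,E_\theta\Big\{\prod_{i\in I}b_\theta(O_i)\prod_{i\notin I}a_\theta(O_i)\Big\}.$$
There are three kinds of terms.

- If $3\le|I|\le d+1$, the term vanishes by the choice of $\xi$.
- If $|I|\ge d+2$, its squared norm is at most $4^j\epsilon^{d+2}$. This follows from Jensen's inequality, $\|b_\theta\|_2^2\le\epsilon$ and $a_\theta\le2$.
- If $|I|=1$, fix the other observations. By (13), each $a_\theta(O_i)$ is an affine function of the indicator of a convex set of values of $\theta$. Their product is a linear combination of such indicators, with absolute coefficients summing to at most $3^j$. Lemma 4 bounds the squared norm by $C9^j\epsilon^{d+2}$.

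The squared Hellinger distance for this box is therefore at most $C^j\epsilon^{d+2}$. A box count is binomial with mean at most one, so the expectation of $C^j$ is bounded. Squared Hellinger distance is subadditive over independent components. For the full mixtures, it is thus at most $CM\epsilon^{d+2}$.

Set $\epsilon=\eta M^{-1/(d+2)}$ for a fixed $0<\eta<1$. The total variation distance is at most $C\eta^{(d+2)/2}$, and (14) becomes $\mp\tau\ge c\eta n^{-3/(d+2)}$. For small $\eta$, (12) proves (i).

If $d\ge4$, the separation is at least $c\eta n^{-1/2}$. Uniform normality with bounded $\sigma_n(P)$ would make the two mixture probabilities of $\{\hat\tau>0\}$ differ by at least $c\eta-o(1)$. For small $\eta$, this exceeds $C\eta^{(d+2)/2}$, a contradiction. This proves (ii). □

### A.5 Proofs of Propositions 1(iii), 1(iv) and 4(ii)

Fix $s\ge0$, where $s=0$ means that $m_0$ is only required to be bounded. Put
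$$J=\lceil2\sqrt{\log n}\rceil,\qquad\lambda=\exp(-J),\qquad N=\lceil(n/\lambda)^{1/(d+1)}\rceil.$$

*Geometry.* In each column of Section A.4, define the cap $A=\{0\le t<\chi(z)\}$, whose volume is at most $\lambda/(2n)$. For $e\in\{0,1\}$, take $\theta=(1-e,0)$ in (13). The cap is eligible exactly when $e=1$, and eligibility elsewhere does not depend on $e$.

Choose $\ell\asymp(\lambda/n)^{1/d}$ such that $\ell^d\le\lambda/(2n)$ and $1/(2N\ell)$ is an integer. Then $N^{-2}\ll\ell\ll N^{-1}$. In the coordinates $(u,y-\Gamma(u))$, tile the set $\{z\in\mathcal Z,\ |y-\Gamma(u)|\le\ell/2\}$ by cubes of side $\ell$, indexed by $i$.

Let $0\le\phi_i\le1$ be a rescaled smooth bump, supported inside cube $i$ and equal to one on the concentric cube of half the side. In each column,
$$\sum_i\int_A\phi_i\asymp N^{-(d+1)}.$$

*Moment conditions.* Take equally spaced nodes $1/2=x_0<\dots<x_J=2/3$. Lagrange interpolation gives weights $\omega_l$ with $\sum_l\omega_lP(x_l)=P(0)$ for all polynomials $P$ of degree at most $J$. They satisfy $|\omega_l|\le(4J)^J/\{l!(J-l)!\}$, so $\sum_l|\omega_l|\le C^J$.

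For each cube, let $(b_i,\sigma_i)$ equal $(x_l,\operatorname{sign}\omega_l)$ with probability proportional to $|\omega_l|$. For each column, let $(b,\sigma)$ take these values with probability proportional to $|\omega_l|/x_l$. Then
$$E\sigma_i\ge C^{-J},\qquad E(\sigma_ib_i^j)=0\quad(1\le j\le J),\tag{15}$$
$$E(\sigma b)\ge C^{-J},\qquad E(\sigma b^j)=0\quad(2\le j\le J+1).\tag{16}$$
Draw also a fair $e$ for each column and a fair sign $\zeta_i$ for each cube. All draws are independent.

*The priors.* With $\delta=c\ell^s$ for a small $c$, set
$$m_0=\delta\sum_i\zeta_i\phi_i,\qquad\xi_i=\pm(2e-1)\sigma\sigma_i\zeta_i/4.$$
Then $|m_0|\le1$, and $m_0$ obeys the Hölder bound. Define
$$p=\begin{cases}(1+e)b(1+\xi_i)&\text{on the part of }A\text{ in cube }i,\\(1+e)b&\text{on the rest of }A,\\ b_i&\text{on the part of cube }i\text{ outside }A.\end{cases}$$
For each such point $x$, give its twin $x-(0,1/4)$ the density $2-p(x)$. Put $p=1$ elsewhere. Twins are ineligible and have $m_0=0$. The density integrates to one and lies in $[1/3,5/3]$, so all these laws belong to the required class.

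*Separation.* One cap contributes
$$eb\delta\sum_i(1+\xi_i)\zeta_i\int_A\phi_i$$
to $-q\tau$. By (15) and (16), the sum over all caps has mean $\pm\mu$, where $\mu\ge C^{-J}\delta N^{-2}$. Its standard deviation is $O(\delta N^{-2}M^{-1/2})$.

The parts of the cubes outside the caps contribute $O(\ell^{-(d-1)})$ independent centered terms, each $O(\delta\ell^d)$. Their sum has standard deviation $O(\delta\ell^{(d+1)/2})$.

Now $N^{-2}\asymp\ell^{2d/(d+1)}$, $(d+1)/2>2d/(d+1)$ and $C^J=n^{o(1)}$. So both standard deviations are $o(\mu)$, and
$$q\tau=\mp\mu+o_p(\mu),\qquad\mu\ge L_nn^{-s/d}\exp(-C\sqrt{\log n}).\tag{17}$$

*Indistinguishability.* Call a cap together with its twin a cell. Likewise, call the part of a cube outside the cap, together with its twin, a cell. The cells are disjoint, and each has a parameter-free probability of at most $\lambda/n$. The probability that some cell contains more than $J$ observations is at most
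$$\sum_{\text{cells}}\{nP(\text{cell})\}^{J+1}\le n\lambda^J\to0.$$

We show that the two mixture likelihoods agree outside this event. Up to parameter-free constants, the likelihood factors are as follows, with $\xi_i$ and $\phi_i$ read as zero outside the cubes.

| Location | Treated | Control | Observation in the twin |
|---|---|---|---|
| Cap | $eb(1+\xi_i)$ | $b(1+\xi_i)(1+Y\delta\zeta_i\phi_i)$ | $2-(1+e)b(1+\xi_i)$ |
| Cube outside the cap | $b_i$ | $b_i(1+Y\delta\zeta_i\phi_i)$ | $2-b_i$ |

The columns have independent parameters, so consider one column and expand the product of its factors into monomials. A monomial with an even total number of factors $\xi_i$ has the same mean under both priors.

Any other monomial contains an odd power of some particular $\xi_i$. By symmetry of $\zeta_i$, its mean is zero unless it also contains a factor $Y\delta\zeta_i\phi_i$ from a control in that cube. There are then three cases.

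- The control is outside the cap. The monomial contains $\sigma_ib_i^j$ with $1\le j\le J$, so its mean is zero by (15).
- The control is in the cap, and $e$ occurs only through the variables $\xi$. The mean is zero because $E(2e-1)=0$.
- The control is in the cap, and an explicit factor $e$ occurs. That factor comes from another observation and brings a second factor $b$. The monomial contains $\sigma b^j$ with $2\le j\le J$, so its mean is zero by (16).

The total variation distance therefore tends to zero. Since $q\le1$, (12) and (17) prove Propositions 1(iii) and 4(ii).

*A fixed law.* Take $s=0$, and choose large increasing sample sizes $n_r$ with $\log n_r\ge2^r$. Perform the construction for $n_r$ only in the columns contained in the slab $2^{-r}<u_1<2^{1-r}$. Use independent parameters and an independent fair choice of $\pm$ in each slab. The resulting boundary is a uniform limit of convex functions, so every resulting law belongs to $\mathcal P_0$.

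Condition on all slabs except slab $r$. At sample size $n_r$, the two signs give mixtures at total variation distance $o(1)$. As above, $q\tau$ equals a constant $\mp\mu_r+o_p(\mu_r)$, where $\mu_r\ge n_r^{-2/(d+1)-o(1)}$. The same variance bounds show that $q\ge1/8$ is within $o_p(\mu_r)$ of a constant. Both constants are common to the two signs.

Thus $\tau$ concentrates at two values at least $2\mu_r$ apart, uniformly in the conditioning. The prior average of $P(|\hat\tau_{n_r}-\tau|\ge\mu_r/2)$ is therefore at least $1/2-o(1)$. By the reverse Fatou lemma, some fixed law satisfies
$$\limsup_rP(|\hat\tau_{n_r}-\tau|\ge\mu_r/2)\ge1/3.$$
This proves Proposition 1(iv). □

### A.6 Proof of Proposition 4(i)

Partition $[0,1]^d$ into cubes of side $\ell\asymp(\log n/n)^{1/d}$, with a large proportionality constant. In each cube, fit a polynomial of degree $\lceil s\rceil-1$ by least squares to the controls in fold 3. Call the result $\tilde m$, and define
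$$\hat\tau=\tilde E_5\{TY-1_K(1-T)\hat rY-T(1-1_K)\tilde m(V)\}\big/\tilde E_5(T).$$

The control subdensity lies in $[B^{-2},B]$. By Bernstein's inequality and a union bound, with probability tending to one, every local Gram matrix in a rescaled monomial basis has eigenvalues of order $n\ell^d$. Given such a design, $\tilde m$ has bias $O(\ell^s)$ and variance $O\{1/(n\ell^d)\}$ uniformly in $x$, and is independent across cubes.

Conditionally on $K$ and this design, $\int_{S\setminus K}\pi p(\tilde m-m_0)$ therefore has mean $O(|S\setminus K|\ell^s)$. Its variance is at most
$$C\sum_{\text{cubes }Q}\frac{|Q\cap(S\setminus K)|^2}{n\ell^d}\le\frac{C|S\setminus K|}n.$$
On $K$, weighting by $r^*$ is exactly unbiased, and $\sup|\hat r-r^*|=O_p(n^{-1/2})$ by Lemma 3. Sampling in fold 5 contributes a further $O_p(n^{-1/2})$. The total error is $O_p(n^{-1/2}+L_n\ell^s)$. □
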